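# The Limits of Variance Estimation in Blocked Cluster-Randomized Experiments with Probability-Proportional-to-Size Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In many cluster-randomized experiments, $s$ clusters are sampled from a frame and then grouped into blocks of $b$, with one cluster treated per block. If clusters are drawn with probability proportional to size (PPS), the Horvitz-Thompson estimator of the population average treatment effect is unbiased and location invariant. We determine how accurately its variance can be estimated.

Suppose that outcomes are bounded, $b\ge2$ is fixed, the sampling scheme and blocking rule are known, and inclusion indicators are nonpositively correlated. Take the worst case over all blocking rules and all such schemes whose entropy is within $d$ of that of independent sampling. The minimax root mean squared error for $s$ times the variance then has exact order
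$$f+(d/s)^{1/b},$$
where $f$ is the size-weighted sampling fraction. This holds for every list of cluster sizes that permits PPS sampling, for large $s$, and for $2\log s\le d\le s$ ($\log^2 s\le d\le s$ for pairs). For the maximum-entropy scheme we find the worst-case rate within a factor $(\log s)^{1/b}$, and show that it is slower than $s^{-1/2}$ even for pairs.

***Keywords:*** cluster randomized experiment, probability-proportional-to-size sampling, matched pairs, variance estimation, minimax lower bound, entropy

## 1 Introduction

A *cluster-randomized experiment* (CRE) that targets the *population average treatment effect* (PATE) begins with a sample of clusters. Xiong and Higgins (2020) recommend drawing it with *probability proportional to size* (PPS). The resulting Horvitz-Thompson estimator (HT-PPS) is unbiased and location invariant. They also bound its variance by an estimable quantity, whose excess is negligible when a small fraction of the frame is sampled.

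Their analysis assumes that treatment is assigned symmetrically within the sample or within sampling strata, and it leaves blocking for future work. In practice, sampled clusters are often matched before assignment. Their own data example, the experiment of Beath et al. (2013), used matched pairs of villages. Blocking does not affect unbiasedness or location invariance, but it does make the variance harder to estimate. Two clusters in the same block are never both treated, and which clusters share a block depends on the whole sample.

We ask how far variance estimation for HT-PPS can be taken in this setting by any method. Outcomes are bounded, blocks have a fixed size $b$ with one treated cluster, and the sampling scheme satisfies the Sen-Yates-Grundy condition. In the worst case over blocking rules and such schemes, the smallest attainable error for the scaled variance has order $f+(d/s)^{1/b}$. Here $f$ is the sampling fraction, and $d$, taken between $\log^2 s$ and $s$, bounds the entropy that the scheme gives up relative to independent sampling.

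The term $f$ matches the excess in the bound of Xiong and Higgins, and no estimator removes it. The second term is our main finding. It gives the exact exchange rate between randomness in the sample and information about the variance, and shows that this rate deteriorates as blocks grow.

Section 2 sets out the design and reviews earlier methods. Section 3 states the upper and lower bounds. Section 4 treats stratified samples, and Section 5 describes the example behind the lower bounds. Proofs are in the appendices.

## 2 Notation, assumptions, and preliminaries

The frame has $\ell$ clusters of sizes $n_1,\dots,n_\ell$, with total $n$. We write $e=\{c,c'\}$ for an unordered pair of distinct clusters. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $b$. Logarithms are natural unless marked.

### 2.1 Sampling clusters

A *PPS scheme* draws a set $\mathcal S$ of exactly $s$ clusters, with $P(c\in\mathcal S)=\pi_c=sn_c/n\le1$. Let $\pi_{cc'}$ be the joint inclusion probability, and let $\pi(C)=\sum_{c\in C}\pi_c$. The *Sen-Yates-Grundy (SYG) condition* is
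$$\pi_{cc'}\le\pi_c\pi_{c'}\qquad(c\ne c').\tag{1}$$
Xiong and Higgins display the reverse inequality. Since $\sum_{c'\ne c}\pi_{cc'}=(s-1)\pi_c$, the reverse can hold for all pairs only in a census. Our lower bounds use the stronger *product bound*
$$P(A\subseteq\mathcal S)\le\prod_{c\in A}\pi_c\qquad\text{for every set }A.\tag{2}$$

Let $P^\circ$ denote Poisson sampling, which includes each cluster independently with probability $\pi_c$. The *sampling fraction* and the *entropy deficit* of a scheme $P$ are
$$f=\frac1s\sum_c\pi_c^2,\qquad D=\mathrm{KL}(P\,\|\,P^\circ)=\mathrm{Ent}(P^\circ)-\mathrm{Ent}(P).$$
The last equality holds because the two laws have the same marginals. With equal cluster sizes, $f=s/\ell$.

The PPS scheme of maximum entropy is *rejective sampling* (Hájek, 1964). It satisfies (2) and has $D\le1+\log(s+1)$; see Lemma 9.

### 2.2 Blocking and treatment assignment

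Fix $b\ge2$ dividing $s$. A *blocking rule* is any procedure, possibly randomized, that partitions $\mathcal S$ into blocks of size $b$. It may use the whole sample and any covariates on the frame. We write $\omega$ for the sample together with its blocks.

One cluster in each block is chosen uniformly for treatment, independently across blocks. Matched pairs are the case $b=2$. Uniformly random blocks give complete randomization.

### 2.3 Within-cluster sampling and model of response

Unit $k$ of cluster $c$ has nonrandom potential outcomes $y_{kc0},y_{kc1}\in[0,1]$, collected in $\mathbf y$. There is no interference between clusters. Nothing is assumed about how outcomes relate to sizes or covariates.

A simple random sample of fixed size $s_c\ge1$ is drawn independently in each sampled cluster, and $\hat\mu_c$ is its mean response.

### 2.4 Parameter of interest

Let $\tau_c$ be the average treatment effect in cluster $c$. The PATE is $\delta=s^{-1}\sum_c\pi_c\tau_c$. Put $X_c=b\hat\mu_c$ for a treated cluster and $X_c=-b\hat\mu_c/(b-1)$ for a control. The HT-PPS estimator is
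$$\hat\delta=\frac1s\sum_{c\in\mathcal S}X_c.$$
It is unbiased because $\mathbb E(X_c\mid\omega)=\tau_c$ for sampled $c$. It is location invariant because the coefficients in each block sum to zero.

Our target is $V=s\operatorname{Var}(\hat\delta)$. For a given scheme and rule, the *minimax error* is
$$\mathcal R=\inf_{\hat V}\ \sup_{\mathbf y}\ \big\{\mathbb E(\hat V-V)^2\big\}^{1/2}.$$
The infimum is over all functions of the data. They may depend on the frame, the scheme and the rule.

### 2.5 Existing methods for estimating the variance

Xiong and Higgins (2020) bound the unobservable within-cluster products by Young's inequality, as in Aronow and Samii (2013). On the scale of $V$, their bound has excess $s^{-1}\sum_c\pi_c^2\tau_c^2\le f$. Harshaw et al. (2021) choose such bounds by convex optimization.

When blocks are fixed, the estimators of Imai (2008), Fogarty (2018), Pashley and Miratrix (2021), and Bai et al. (2025, 2026) are conservative. Their bias depends on how effects vary between blocks, and it need not vanish on the scale of $V$.

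For blocks formed after simple random sampling, Pashley and Miratrix (2021) give an unbiased estimator that needs two units per arm in each block. For pairs formed after independent sampling, Bai et al. (2022) and, for clusters, Bai et al. (2024) give consistent estimators. They require smooth conditional means and increasingly close matches.

In survey sampling, Hájek (1964) and Berger (1998) justify variance approximations for schemes at or near maximum entropy. These results do not involve blocking. None of the works above gives the minimax rate studied here.

## 3 Estimation of the variance under PPS sampling

### 3.1 Variance of the HT-PPS estimator

For $e=\{c,c'\}$, let $\rho_e$ be the probability that both clusters are sampled and share a block. Define
$$a_e=\frac{\pi_c\pi_{c'}-\pi_{cc'}+\rho_e}{s},\qquad a'_e=\frac{\rho_e}{s},\qquad \tau_e=\tau_c\tau_{c'}.$$
Let $q_c$ be the mean of $X_c^2$ when $c$ is sampled. Let $h_e$ be the mean of $X_cX_{c'}$ when the two clusters are placed in one block. Neither depends on any other feature of $\omega$.

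**Lemma 1.** *For every PPS scheme and blocking rule,*
$$V=\frac1s\sum_c\pi_cq_c+2\sum_ea'_eh_e-2\sum_ea_e\tau_e-\frac1s\sum_c\pi_c^2\tau_c^2.\tag{3}$$

The product $\tau_e$ can be estimated directly only when its two clusters are sampled into different blocks. A pair that the rule almost never separates has a large coefficient $a_e$ and almost no data.

### 3.2 Attainable accuracy

Put $L_2=\log^2s$, and $L_b=2\log s$ for $b\ge3$.

**Theorem 2.** *Suppose that the PPS scheme satisfies the SYG condition. For every blocking rule there is a nonnegative, location-invariant estimator $\hat V$ such that, for all outcomes in $[0,1]$,*
$$\mathbb E\hat V\ge V\qquad\text{and}\qquad\big\{\mathbb E(\hat V-V)^2\big\}^{1/2}\lesssim f+\Big(\frac{D+L_b}{s}\Big)^{1/b}.$$

The estimator is built from products of responses in different blocks, with weights that depend on $\omega$. The weights solve a finite convex program, which may be very large. We make no claim of computational efficiency. Appendix A proves Lemma 1 and Theorem 2.

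### 3.3 Lower bounds

**Theorem 3.** *There is a number $s_0(b)$ such that the following hold for all $s\ge s_0(b)$, all cluster sizes with $n_c\le n/s$, and all within-cluster sample sizes.*

*(i) Every PPS scheme and every blocking rule have $\mathcal R\ge f/2$.*

*(ii) For every PPS scheme satisfying the product bound, some blocking rule has $\mathcal R\gtrsim s^{-1/b}$. If $b=2$, some rule has $\mathcal R\gtrsim\sqrt{(\log s)/s}$.*

*(iii) For every $d$ with $2\log s\le d\le s$, there are a blocking rule and a PPS scheme, satisfying the product bound and $D\le d$, for which $\mathcal R\gtrsim(d/s)^{1/b}$.*

Appendix B gives the proof. Part (i) is the usual obstruction that no cluster reveals both of its potential outcomes. Parts (ii) and (iii) persist however small the sampling fraction is, and even if every unit in each sampled cluster is observed.

### 3.4 The minimax rate

Since (2) implies (1), Theorems 2 and 3 combine to give the main result.

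**Theorem 4.** *Fix $b\ge2$, and let $s$ be sufficiently large in terms of $b$. For all cluster sizes with $n_c\le n/s$ and all $d$ with $L_b\le d\le s$,*
$$\sup\mathcal R\ \asymp\ f+(d/s)^{1/b},$$
*where the supremum is over all blocking rules and all PPS schemes that satisfy the SYG condition and $D\le d$.*

Thus the error tends to zero throughout this class if and only if $f\to0$ and $d=o(s)$. Requiring the estimator to be conservative, nonnegative and location invariant does not change the rate.

The same two theorems apply to rejective sampling on its own.

**Corollary 5.** *Under rejective PPS sampling with $s$ sufficiently large, the supremum of $\mathcal R$ over blocking rules satisfies*
$$f+\sqrt{\frac{\log s}{s}}\ \lesssim\ \sup\mathcal R\ \lesssim\ f+\frac{\log s}{\sqrt s}\qquad(b=2),$$
$$f+s^{-1/b}\ \lesssim\ \sup\mathcal R\ \lesssim\ f+\Big(\frac{\log s}{s}\Big)^{1/b}\qquad(b\ge3).$$

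## 4 Allowing for stratification

Divide the frame into $m$ strata. Suppose that proportional allocation gives integer sample sizes $k_1,\dots,k_m$, and draw independent rejective PPS samples within the strata. The combined scheme is PPS and satisfies (2). Entropy deficits add across strata, so
$$D\le\sum_{i=1}^m\{1+\log(k_i+1)\}\le m\{1+\log(1+s/m)\}.$$

**Corollary 6.** *Under this scheme, every blocking rule has*
$$\mathcal R\lesssim f+\Big(\frac{m\log(1+s/m)+L_b}{s}\Big)^{1/b}.$$

The error therefore vanishes when $f\to0$ and $m=o(s)$.

Some restriction on $m$ is needed. Suppose that every stratum contributes exactly $b$ clusters, which form a block. Set all control outcomes to $1/2$. Let treated outcomes be fair bits, drawn either once per cluster or once per stratum. The data have the same law in both cases, while the means of $s\delta^2$ are $f/4$ and $b/4$. The argument of Appendix B.1 then gives $\mathcal R\ge(b-f)/8\ge1/8$.

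## 5 An example

This section gives an informal account of the construction in Appendix B.

Suppose that villages lie in small valleys, each contributing about $\eta$ villages to the sample on average, where $\eta$ is small. The researcher puts villages from the same valley into the same block whenever possible. In one population, treatment effects vary independently from village to village. In another, they are constant within valleys. The values of $V$ in the two populations differ by order $\eta$.

To tell them apart, one needs two treated villages in one valley. Under this rule, that requires $b+1$ sampled villages from the valley. The expected number of such valleys is of order $s\eta^b$, so the populations cannot be reliably distinguished when $\eta$ is about $s^{-1/b}$.

A scheme that spreads the sample can forbid such crowding altogether. It can do so while remaining exactly PPS, at an entropy cost of order $s\eta^b$. Spending $d$ in this way hides a difference of order $(d/s)^{1/b}$. Theorem 2 shows that, for $d\ge L_b$, no other rule or SYG scheme with that deficit hides more than a constant multiple of this amount.

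## 6 Conclusion

For bounded outcomes and SYG schemes, the worst-case accuracy of variance estimation in a blocked PPS experiment is set by the sampling fraction, the entropy deficit and the block size. Theorem 4 gives the exact order for every frame that permits PPS sampling. A particular scheme and rule may be easier than this worst case.

Three questions remain. Corollary 5 leaves a gap of $(\log s)^{1/b}$. The weights in Theorem 2 would need a practical algorithm before they could be used. Finally, we have studied the variance only, and confidence intervals would also need a distributional approximation for the chosen scheme and rule.

## Appendix A: Properties of the variance estimator

Choosing linear weights by convex duality follows Donoho (1994). To bound the dual, we adapt the perceptron mistake bound (Novikoff, 1962) and sample compression (Littlestone and Warmuth, 1986).

### A.1 Proof of Lemma 1

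Given $\omega$, different blocks are independent. The pair $e$ is sampled into different blocks with probability $\pi_{cc'}-\rho_e$. Hence
$$s^2\,\mathbb E\hat\delta^2=\sum_c\pi_cq_c+2\sum_e\{\rho_eh_e+(\pi_{cc'}-\rho_e)\tau_e\}.$$
Subtract $s^2\delta^2=\sum_c\pi_c^2\tau_c^2+2\sum_e\pi_c\pi_{c'}\tau_e$ and divide by $s$. ∎

Call an array $a$ on pairs *regular* if
$$0\le a_{cc'}\le\frac{\pi_c\pi_{c'}}s,\qquad\sum_{c'\ne c}a_{cc'}\le\frac{b\pi_c}s.\tag{4}$$
Its total is then at most $b/2$. The two arrays in Lemma 1 have row sums $\pi_c(b-\pi_c)/s$ and $\pi_c(b-1)/s$, so both are regular under (1).

In A.2 and A.3, $a$ is any regular array, and $a(G)=\sum_{e\in G}a_e$.

### A.2 Sets of pairs that blocks can hide

Regard a set $G$ of pairs as a graph. Call it *sparse on* $\mathcal S$ if every sampled cluster has fewer than $b$ sampled neighbors. This must hold if every sampled pair in $G$ lies within a block.

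**Lemma 7.** *There is $\kappa=\kappa(b)>0$ such that, with $\psi(x)=\kappa s(x-bf)_+^b$, every fixed $G$ satisfies*
$$P^\circ(G\text{ is sparse on }\mathcal S)\le e^{-\psi(a(G))}.$$

*Proof.* We use Janson's inequality (Janson et al., 2000, Theorem 2.18). Consider a finite family of sets $A$ of independent Bernoulli variables, and let $I_A$ indicate that all variables in $A$ equal one. Put $\mu=\sum\mathbb EI_A$. Put $\bar\mu=\sum\mathbb EI_AI_{A'}$, summed over ordered intersecting pairs, including $A=A'$. Then $P(\sum I_A=0)\le\exp(-\mu^2/\bar\mu)$.

Number the clusters so that $\pi_1\ge\pi_2\ge\cdots$. Independently of the Poisson sample, retain each pair of $G$ with probability $sa_{cc'}/(\pi_c\pi_{c'})$, independently across pairs. A *star* has a center $c$ and $b$ leaves with larger indices. It is *present* if its vertices are sampled and its edges are retained. If $G$ is sparse, no star is present.

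Put $\lambda_{cc'}=sa_{cc'}/\pi_c$ for pairs in $G$, and zero otherwise. For $c'>c$ we have $\lambda_{cc'}\le\pi_{c'}\le\pi_c$. Choose the leaves one at a time, and then apply Jensen's inequality with weights $\pi_c/s$. This gives
$$\mu\ge\frac1{b!}\sum_c\pi_c\Big(\sum_{c'>c}\lambda_{cc'}-b\pi_c\Big)_+^b\ge\frac s{b!}\,(a(G)-bf)_+^b.$$

Next condition on one star being present, and count present stars that meet it. There are $2(b+1)$ choices of a shared vertex and its role as center or leaf. Add the other $b$ vertices one at a time, each adjacent to a vertex $c$ already placed. Vertices of the first star give at most $b+1$ choices. Any other vertex $c'$ needs a new vertex variable and a new edge variable, which contribute probability $\lambda_{cc'}$. These probabilities sum to at most $b$, by (4).

Thus $\bar\mu\le2(b+1)(2b+1)^b\mu$, and the lemma follows. ∎

### A.3 Construction of the weights

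Let $U(\omega)$ be the set of sampled pairs whose clusters lie in different blocks. For an array $w$ on pairs, define the norm
$$\nu(w)=\Big\{\sum_c\Big(\sum_{e\ni c}|w_e|\Big)^2\Big\}^{1/2}.$$
Write $r=f+\{(D+L_b)/s\}^{1/b}$.

**Lemma 8.** *There are weights $w(\omega)$, supported on $U(\omega)$, such that every fixed array $g$ with $|g_e|\le1$ satisfies*
$$\mathbb E\Big[\Big\{\sum_e(w_e-a_e)g_e\Big\}^2+\nu(w)^2\Big]\lesssim r^2.$$

*Proof.* **Step 1: duality.** Let $\Gamma$ range over positive semidefinite matrices, indexed by pairs, with diagonal entries at most one. This compact convex set contains every $gg^\top$. Choose $w(\cdot)$ to minimize
$$\max_\Gamma\ \mathbb E\big[(w-a)^\top\Gamma(w-a)+\nu(w)^2\big].\tag{5}$$
A minimizer exists because $\omega$ takes finitely many values and the objective is coercive.

By Sion (1958), infimum and maximum can be exchanged for a continuous convex-concave function on convex sets when the maximizing set is compact. So it suffices to bound the minimum in (5) for each fixed $\Gamma$. Write $\Gamma_{ee'}=\langle\phi_e,\phi_{e'}\rangle$ with $\|\phi_e\|\le1$. That minimum is at most $\mathbb E\Delta^2$, where
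$$\Delta(\omega)=\min_{w\text{ supported on }U(\omega)}\Big\{\Big\|\sum_e(a_e-w_e)\phi_e\Big\|+\nu(w)\Big\}.$$

Write the Euclidean norm as a maximum over the unit ball and exchange again. We obtain $u=u(\omega)$ with $\|u\|\le1$ such that $z_e=\langle u,\phi_e\rangle$ satisfies
$$\Delta=\sum_ea_ez_e,\qquad\sum_ew_ez_e\le\nu(w)\ \text{ for all }w\text{ supported on }U(\omega).\tag{6}$$
The inequality holds because otherwise the infimum over $w$ would be $-\infty$.

Put $J=\lceil\frac12\log_2s\rceil$. For $1\le j\le J$, let $\epsilon_j=2^{-j-1}$ and $x_j=a(\{e:z_e>2\epsilon_j\})$. Since $z_e\le1=4\epsilon_1$ and $2\epsilon_J\le s^{-1/2}$,
$$\Delta\le4\sum_{j=1}^J\epsilon_jx_j+\frac b{2\sqrt s}.\tag{7}$$

**Step 2: a short description of the level sets.** Lemma 7 does not apply directly to the sets $\{z_e>2\epsilon_j\}$, because they depend on $\omega$. We approximate them by the following procedure.

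Start with $v=0$ and $R=\emptyset$, and run phases $j=1,\dots,J$ in order. During phase $j$, for the current $v$, let
$$G=\{e:\langle v,\phi_e\rangle>\epsilon_j\},\qquad F=\{e\notin G:z_e>2\epsilon_j\}.$$
Repeat the following until neither step applies.

- *Negative step.* If a pair in $G\cap U(\omega)$ is disjoint from $R$, take the first such pair $e$ in a fixed order. Subtract $\epsilon_j\phi_e$ from $v$, and add both of its clusters to $R$.
- *Positive step.* Otherwise, if $a(F)\ge1/s$, draw $e\in F$ with probability $a_e/a(F)\le sa_e$. Add $\epsilon_j\phi_e$ to $v$.

A positive step changes $\|v-u\|^2$ by at most $-\epsilon_j^2$. A negative step changes it by at most $-\epsilon_j^2+2\epsilon_jz_e$.

Let $T$ be the sum of the squared step sizes so far. The pairs used in negative steps are disjoint and lie in $U(\omega)$. By (6), the sum of $\epsilon_jz_e$ over these steps is at most $\sqrt{2T}$. Hence $0\le1-T+2\sqrt{2T}$, which gives $T\le10$. In particular, the procedure stops. If $M_j$ is the total number of steps by the end of phase $j$, then
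$$\sum_j\epsilon_j^2M_j\le\tfrac43\cdot10<14.\tag{8}$$

At the end of phase $j$, let $G_j$ consist of the pairs in $G$ that are disjoint from $R$. No negative step applies, so $G_j$ is sparse on $\mathcal S$. No positive step applies, and the pairs containing any one cluster have weight at most $b/s$. Therefore
$$x_j\le a(G_j)+\frac{1+2bM_j}s.\tag{9}$$

**Step 3: change of measure.** A *transcript* $\mathcal T$ is a finite list of steps, each given by its phase, sign and pair, in which the negative pairs are disjoint. For fixed $j$, a transcript determines $R$ and $G_j$ without reference to $\omega$. Let $W(\mathcal T)$ be the product of $sa_e$ over its positive steps. Summing over transcripts with phases at most $j$, define
$$\Xi_j(\mathcal S)=\sum_{\mathcal T}s^{-3|\mathcal T|}\,W(\mathcal T)\,e^{\psi(a(G_j))}\,\mathbf 1\{R\subseteq\mathcal S,\ G_j\text{ is sparse on }\mathcal S\}.$$

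Under $P^\circ$, the two events in the indicator are independent, since $G_j$ avoids $R$. The first has probability equal to the product of $\pi_c\pi_{c'}$ over the negative pairs. Lemma 7 bounds the second. Both $\sum_esa_e$ and $\sum_e\pi_c\pi_{c'}$ are at most $s^2/2$, and $J\le s/2$. Hence
$$\mathbb E^\circ\,\Xi_j\le\sum_{k\ge0}(Js^2/s^3)^k\le2.$$

Given $\omega$, the procedure produces $\mathcal T$ by the end of phase $j$ with probability at most $W(\mathcal T)$. It does so only if the indicator equals one. Thus
$$\mathbb E\big[\exp\{\psi(a(G_j))-3M_j\log s\}\mid\omega\big]\le\Xi_j(\mathcal S).$$
Jensen's inequality, applied to $\Xi_jP^\circ/P$, gives $\mathbb E\log\Xi_j\le D+\log\mathbb E^\circ\Xi_j$. A second application, to the last display, yields
$$\kappa s\,\mathbb E\,(a(G_j)-bf)_+^b\le D+\log2+3(\log s)\,\mathbb EM_j.\tag{10}$$

**Step 4: summing over levels.** Since $b\ge2$, the $L^2$ norm is at most the $L^b$ norm. By (8) and $\epsilon_J\ge s^{-1/2}/4$, we also have $\sum_j\epsilon_jM_j\lesssim\sqrt s$. Combining (7), (9) and (10) by Minkowski's inequality gives
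$$(\mathbb E\Delta^2)^{1/2}\lesssim f+\frac1{\sqrt s}+\Big(\frac{D+1}s\Big)^{1/b}+\Big(\frac{\log s}s\Big)^{1/b}\sum_j\epsilon_j(\mathbb EM_j)^{1/b}.$$
For $b\ge3$, (8) bounds the last sum by $14^{1/b}\sum_j\epsilon_j^{1-2/b}\lesssim1$. For $b=2$, (8) and the Cauchy-Schwarz inequality bound it by $\sqrt{14J}$. In both cases the right side is $\lesssim r$. ∎

### A.4 Proof of Theorem 2

Take weights $w$ and $w'$ from Lemma 8 for the arrays $a$ and $a'$ of Lemma 1.

Let $\Lambda_e$ equal $0$, $b/(b-1)$ or $b(b-2)/(b-1)^2$ according as two, one or none of the clusters in $e$ are treated. This is the likelihood ratio of their assignments within one block to their assignments in different blocks. So for $e\in U(\omega)$,
$$\mathbb E(X_cX_{c'}\mid\omega)=\tau_e,\qquad\mathbb E(\Lambda_eX_cX_{c'}\mid\omega)=h_e.$$
Define
$$\tilde V=\frac1s\sum_{c\in\mathcal S}X_c^2+2\sum_{e\in U(\omega)}(w'_e\Lambda_e-w_e)X_cX_{c'}.$$

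We first allow outcomes in $[-1,1]$, so that $|X_c|\le b$, and compare $\tilde V$ with (3) term by term.

The first sum is unbiased for the first term of (3). Its conditional variance is $\lesssim1/s$, because blocks are independent. Its conditional mean, $s^{-1}\sum_{c\in\mathcal S}q_c$, has variance $\lesssim1/s$, by (1) and $0\le q_c\le b^2$.

By Lemma 8, the conditional mean of the second term of $\tilde V$ differs from the two middle terms of (3) by $\lesssim r$ in $L^2$. Two of its summands are conditionally independent unless their pairs meet a common block $B$. Its conditional variance is therefore at most a constant times
$$\sum_B\Big\{\sum_{e:\,e\cap B\ne\emptyset}(|w_e|+|w'_e|)\Big\}^2\le2b\,\{\nu(w)^2+\nu(w')^2\},$$
whose mean is $\lesssim r^2$.

The last term of (3) is at most $4f$ in absolute value. Hence $\tilde V$ has root mean squared error $\lesssim r$.

Now let outcomes lie in $[0,1]$, and let $\tilde V(x)$ be the estimator computed after subtracting $x\in[0,1]$ from every response. This shift leaves $V$ unchanged. The error $\tilde V(x)-V$ is a polynomial in $x$ of degree at most two, so Lagrange interpolation gives
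$$\sup_{0\le x\le1}|\tilde V(x)-V|\le\sum_{x\in\{0,1/2,1\}}|\tilde V(x)-V|.$$
Put $\bar\mu=s^{-1}\sum_{c\in\mathcal S}\hat\mu_c$. Then $\tilde V(\bar\mu)$ is location invariant and has root mean squared error at most $Kr$, for some $K=K(b)$. Its bias is therefore at most $Kr$ in absolute value. The estimator $\hat V=\{\tilde V(\bar\mu)+Kr\}_+$ has all the stated properties. ∎

## Appendix B: Lower bounds

We compare two priors on the outcomes (Tsybakov, 2009, Chapter 2). Related priors, with random signs on small cells, are used for variance estimation in regression by Shen et al. (2020). All outcomes below are constant within each cluster and arm, so the within-cluster sample sizes play no role.

### B.1 Proof of Theorem 3(i)

Let the treated outcomes of the clusters be independent fair bits. Under one prior, each control outcome equals the treated outcome. Under the other, it is the complement.

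The data have the same law under both priors, so the prior means of $s\,\mathbb E\hat\delta^2$ agree. The prior means of $s\delta^2$ are $0$ and $f$. Hence the prior means of $V$ differ by $f$, while those of any estimator agree. Some $\mathbf y$ therefore has absolute bias at least $f/2$. ∎

### B.2 A PPS scheme that avoids crowded cells

A *family of cells* is a collection of disjoint sets of clusters.

**Lemma 9.** *Suppose that every cell has $\pi(C)\le\eta\le1/2$. Some PPS scheme satisfies (2), never takes more than $b$ clusters from a cell, and has*
$$D\le2s\eta^b+1+\log(s+1).$$
*If there are no cells, the scheme is rejective sampling and the first term can be omitted.*

*Proof.* Clusters with $\pi_c=1$ lie in no cell. Include them with certainty and remove them, reducing $s$. If no cluster remains, there is nothing to prove. So assume $0<\pi_c<1$ for all $c$.

**Construction.** The constraints $0\le x_c\le1$, $\sum_{c\in C}x_c\le b$ and $\sum_cx_c=s$ define the base polytope of a truncated partition matroid. Its vertices are the permitted samples. The vector $\pi$ satisfies every inequality strictly, so it lies in the relative interior. Every such point is a mean in the corresponding exponential family (Barndorff-Nielsen, 1978). Thus, for some vector $\lambda$, the law $P(A)\propto\exp(\sum_{c\in A}\lambda_c)$ on permitted samples is a PPS scheme.

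**The product bound.** Conditioning $P$ on the inclusion of some clusters gives a law of the same form, with a smaller sample size and caps $b_C\le b$. It suffices to show that inclusion indicators are nonpositively correlated under every law of this form. Removing conditioned clusters one at a time then gives $P(c\in\mathcal S\mid A\subseteq\mathcal S)\le\pi_c$ for $c\notin A$, which implies (2).

For this step, treat each cluster outside the cells as its own cell. A log-concave sequence is understood to have no internal zeros. This property is preserved by truncation, reflection and convolution. In particular, the total weight of the $k$-subsets of a given set that respect the caps is log-concave in $k$.

Fix $c\ne c'$. Let $u_{ij}$ be the total weight of the choices of the other clusters when these two indicators equal $i$ and $j$. We need $u_{00}u_{11}\le u_{01}u_{10}$.

If both lie in one cell $C$, then
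$$u_{ij}=\sum_k\alpha_{k-i-j}\,\mathbf 1\{k\le b_C\}\,\beta_{s-k}.$$
Here $\alpha_k$ is the weight of all $k$-subsets of $C\setminus\{c,c'\}$, and $\beta_k$ is that of the $k$-subsets outside $C$ that respect the caps. This is a log-concave function of $i+j$, which gives the inequality.

If they lie in different cells, then with analogous notation
$$u_{ij}=\sum_{k,k'}\alpha_{k-i}\,\big[\mathbf 1\{k\le b_C\}\,\beta_{s-k-k'}\,\mathbf 1\{k'\le b_{C'}\}\big]\,\alpha'_{k'-j}.$$
By log-concavity, the two outer matrices have nonnegative $2\times2$ minors and the middle matrix has nonpositive ones. The Cauchy-Binet formula gives $\det(u_{ij})\le0$.

**The entropy.** Let $Q(A)=Z^{-1}\exp(\sum_{c\in A}\lambda_c)$ on sets of any size that respect the caps. Adding a constant to $\lambda$ does not change $P$. The possible sizes run from zero to more than $s$, so we may arrange $\mathbb E_Q|A|=s$.

The law of $|A|$ under $Q$ is log-concave. By Jensen's inequality, $-\log Q(|A|=s)$ is at most its entropy. The geometric law maximizes entropy on the nonnegative integers for a given mean, so this entropy is at most $1+\log(s+1)$.

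Let $P_0$ be any law with marginals $\pi$ that respects the caps. Then
$$\mathrm{Ent}(P_0)\le-\mathbb E_{P_0}\log Q=\log Z-\lambda^\top\pi=\mathrm{Ent}(P)-\log Q(|A|=s).$$
Consequently $D\le\mathrm{KL}(P_0\|P^\circ)+1+\log(s+1)$.

We build $P_0$ by modifying $P^\circ$ independently in each cell. Remove the mass of all subsets larger than $b$. Add to each singleton $\{c\}$ the removed mass of the sets containing $c$, which is at most $\pi_c\eta^b$. Restore total mass one by lowering the probability of the empty set. This is possible because that probability is at least $1-\eta\ge\eta^{b+1}$.

The marginals are unchanged. The likelihood ratio to $P^\circ$ is at most $1+2\eta^b$ on singletons and at most one elsewhere. So the cell contributes at most $2\pi(C)\eta^b$ to the divergence. Summing over cells completes the proof. ∎

### B.3 A comparison of two priors

Given a family of cells, let $\xi_c=\pm1$ inside the cells and $\xi_c=0$ outside. Set $y_{kc0}=1/2$ and $y_{kc1}=(1+\xi_c)/2$.

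Under prior 0, the signs are independent and fair. Prior 1 is any law under which the cells are independent and each cell's sign vector has the same law as its negative. Put $\Sigma=\sum_ea_e\xi_c\xi_{c'}$, with $a$ as in Lemma 1. Its mean under prior 0 is zero. Let $\gamma$ be its mean under prior 1.

**Lemma 10.** *Assume (1), and let every cell have $\pi(C)\le\eta$. Suppose that $\gamma\ge8\eta\sqrt{b/s}$ and that the two laws of the data are within $1/2$ in total variation. Then $\mathcal R\ge\gamma/24$.*

*Proof.* Subtract $1/2$ from all outcomes. Then $q_c=b\xi_c^2/4$, $h_e=0$ and $\tau_c=\xi_c/2$. By (3), $V$ equals $-\Sigma/2$ plus a constant that does not depend on the signs.

Split $\Sigma$ into one term for each cell and one for each pair of cells. Independence and sign symmetry make these terms uncorrelated under either prior. Each is bounded in absolute value by its total $a$-weight. By (4), each such weight is at most $\eta^2/s$, and they sum to at most $b/2$. Thus $\operatorname{Var}\Sigma\le b\eta^2/(2s)$.

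By Chebyshev's inequality, $V$ lies within $\gamma/8$ of its prior mean with probability at least $7/8$. The two prior means differ by $\gamma/2$. The test that selects the mean nearer to $\hat V$ errs with probability at least $1/4$ under one of the priors. Under that prior, $|\hat V-V|\ge\gamma/8$ with probability at least $1/8$. Hence $\mathcal R\ge\gamma/(8\sqrt8)\ge\gamma/24$. ∎

**Choice of cells.** Suppose that $f<\eta/8$, with $\eta\le1/2$. Clusters with $\pi_c>\eta/4$ have total $\pi$-mass at most $4sf/\eta<s/2$. Grouping the others greedily gives cells with
$$\eta/2\le\pi(C)\le\eta,\qquad\max_{c\in C}\pi_c\le\eta/4,\qquad\sum_C\pi(C)\ge s/4.\tag{11}$$
In fact their total mass is at least $(s-\eta)/2$.

Call a pair *split* if it lies in one cell and is sampled into two different blocks. Under (11), $\sum_{e\subseteq C}\pi_c\pi_{c'}\ge\pi(C)\eta/8$. The definition of $a_e$ then gives
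$$\sum_C\sum_{e\subseteq C}a_e\ge\frac\eta{32}-\frac1s\,\mathbb E(\text{number of split pairs}).\tag{12}$$

### B.4 Proof of the polynomial bounds

Let $N_C=|\mathcal S\cap C|$.

**Lemma 11.** *Assume (2) and (11), with $\eta\le1/(64b^3)$ and $s\ge64^3b$. If $P(\max_CN_C>b)\le1/4$, then some blocking rule has $\mathcal R\gtrsim\eta$.*

*Proof.* Let $H$ count the cells with $2\le N_C\le b$. For each of the first $\min(H,s/b)$ such cells, place its sampled clusters together, using a different block for each cell. Fill the remaining places arbitrarily. Under prior 1, give each cell a single fair sign.

The number of split pairs is at most
$$3\sum_C\binom{N_C}3+\binom b2(H-s/b)_+.$$
By (2),
$$\mathbb E\sum_C\binom{N_C}3\le\frac{s\eta^2}6,\qquad\mathbb EH\le\frac{s\eta}2,\qquad\mathbb E\{H(H-1)\}\le\frac{s^2\eta^2}4.$$
Since $(H-s/b)_+\le bH(H-1)/s$, the expected number of split pairs is at most $b^3s\eta^2$. Now (12) gives $\gamma\ge\eta/64$.

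Markov's inequality gives $P(H>s/b)\le b\eta/2\le1/4$. So with probability at least $1/2$, no pair is split. On that event each cell has at most one treated cluster, and the responses have the same conditional law under both priors. Lemma 10 applies. ∎

For the first claim of Theorem 3(ii), take $\eta=s^{-1/b}$. If $f\ge\eta/8$, part (i) suffices. Otherwise choose cells as in (11). By (2),
$$P(\max_CN_C>b)\le\frac{s\eta^b}{(b+1)!}\le\frac16,$$
so Lemma 11 applies for large $s$.

For Theorem 3(iii), take $\eta=(d/s)^{1/b}/(64b^3)$. Since $d\ge2\log s$, we have $2s\eta^b+1+\log(s+1)\le d$ for large $s$. If $f\ge\eta/8$, use rejective sampling and part (i). Otherwise choose cells as in (11), take the scheme of Lemma 9, and apply Lemma 11. ∎

### B.5 Proof of the logarithmic bound for pairs

Let $b=2$, let $s$ be large, and put $\eta_1=s^{-0.45}$. If $f\ge\eta_1/8$, part (i) suffices. Otherwise choose cells as in (11) with $\eta=\eta_1$, and call them level-1 cells.

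Put $\eta_j=2^{j-1}\eta_1$, and let $J$ be the largest index with $\eta_J\le s^{-0.4}$. Then $J\asymp\log s$. Discard fewer than $2^{J-1}$ cells, and merge the rest two at a time to form levels $2,\dots,J$. Each level $j$ satisfies (11) with $\eta=\eta_j$. Call the level-$J$ cells *top cells*.

**The rule.** In each top cell with at least two sampled clusters, match two that share a cell of the lowest possible level. Match all remaining clusters arbitrarily.

**Prior 1.** Put $x=1/(4\sqrt{sJ})$. Independently in each top cell, select level $j$ with probability $x/\eta_j$ and give each of its level-$j$ cells one independent fair sign. These probabilities sum to at most $2x/\eta_1<1$. With the remaining probability, give its clusters independent fair signs. Two clusters whose lowest common level is $j$ then have sign correlation between $0$ and $2x/\eta_j$.

**Separation.** A pair in a level-$j$ cell can be split only if a third cluster of its top cell is sampled. By (2), the expected number of such pairs is at most $s\eta_j\eta_J$. Applying (12) at every level gives
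$$\gamma\ge\sum_{j=1}^J\frac x{\eta_j}\cdot\frac{\eta_j}{64}=\frac1{256}\sqrt{\frac Js}.$$

**Distance between the data laws.** By (2), the probability that some top cell has four or more sampled clusters is at most $s\eta_J^3\le s^{-0.2}$. Condition on the sample, blocks and assignment, outside this event.

A top cell with at most one treated cluster gives the same law under both priors. Any other top cell has exactly three sampled clusters, of which two are treated. If the lowest common level of the treated clusters is $j$, the rule forces all three to lie in one level-$j$ cell. The Kullback-Leibler divergence of the two observed signs from independent signs is at most their squared correlation, and hence at most $4x^2/\eta_j^2$.

The expected number of sampled triples within level-$j$ cells is at most $s\eta_j^2/6$. The conditional divergence therefore has expectation at most
$$\sum_{j=1}^J\frac{4x^2}{\eta_j^2}\cdot\frac{s\eta_j^2}6=\frac1{24}.$$
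By the Pinsker and Jensen inequalities, the total variation distance is at most $s^{-0.2}+48^{-1/2}<1/2$.

Finally, $\gamma\ge8\eta_J\sqrt{2/s}$ for large $s$. Lemma 10, applied to the top cells, gives $\mathcal R\gtrsim\sqrt{(\log s)/s}$. This completes the proof of Theorem 3. ∎
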